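# Race-blind risk scores and the cost of calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk assessment tools are commonly held to two standards: they should not take race as an input, and a given score should indicate the same risk in every race group. The most accurate race-blind score can fail the second standard. We characterize the best score that meets both.

Suppose the conditional probabilities of race and outcome, given the features, have a joint density, and some blind calibrated score exists. For any number of groups and any continuous, strictly convex measure of accuracy, we show that the optimal score is unique and deterministic. It applies group-specific adjustments, weighted by the race probabilities that the features imply.

We then compute the cost of calibration to leading order as the residual effect of race becomes small. This requires regularity conditions, including that the features carry information about race at every risk level. For two groups, at each risk level, calibrating blindly *loses* $1/R^2$ times the accuracy that recalibrating by race would *gain*. Here $R^2$ is the share of the variance in race that the features explain at that level.

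In the same regime, every deterministic blind decision rule that departs from the optimal threshold rule for sufficiently few people is a single threshold on an exactly calibrated blind score. Blindness, calibration and a uniform threshold together therefore do not rule out redlining.

## 1 Introduction

When a pretrial risk tool is accused of racial bias, its defenders usually make two points. The tool never sees a defendant's race. And its scores are calibrated: black and white defendants with the same score reoffend at the same rate.

Corbett-Davies, Pierson, Feller, Goel and Huq [6] showed how to evaluate fairness requirements by finding the best algorithm that satisfies them. For three parity criteria, the best algorithm uses race-specific thresholds and sacrifices public safety. Calibration needed no such analysis. In their model race can be read from the features, so true risk is calibrated automatically.

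That argument fails once race is withheld. Defendants with the same permitted features may have different risks in different groups. Corbett-Davies et al. raise this problem, known as subgroup validity, in their discussion. They caution that the usual remedy, dropping the offending features, can itself have the effect of redlining. They leave open what a designer should do instead, and at what cost.

Here we solve this design problem at the population level. We optimize over all blind scores, including randomized ones, subject to exact calibration in every group. Under a density assumption, if the problem is feasible, its solution is unique and deterministic. Unless the best unconstrained blind score is already calibrated, the solution infers race from the features and adjusts for it. Under regularity conditions, we find the leading constant in the cost when the residual effect of race is small. The weaker the proxies for race, the more heavily the optimal score must weight them, and the more accuracy it loses.

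This cost is an average over detention thresholds. Under the same conditions, calibration is free at any one threshold announced in advance. Indeed, a designer can also reverse the decisions for any sufficiently small set of defendants and remain blind and exactly calibrated.

We use the language of pretrial release throughout, but the results apply to any binary outcome and any finite set of disjoint groups.

## 2 Background

### 2.1 Defining blind calibration

A random defendant has permitted features $X\in\mathbb R^p$, group $G\in\{1,\dots,k\}$ with $k\ge2$, and outcome $Y\in\{0,1\}$.

**Definition 1.** A *blind score* is a random variable $S=s(X,U)\in[0,1]$, where $s$ is measurable and $U$ is uniform on $[0,1]$ and independent of $(X,G,Y)$. It is *deterministic* if it is almost surely a function of $X$. It is *calibrated* if $\Pr(Y=1\mid S,G)=S$.

The definition of calibration in [6] asks only that $Y$ and $G$ be independent given the score. The two agree after the score is relabeled by its risk.

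We use the following functions of $X$, usually omitting the argument:

$$
r=\Pr(Y=1\mid X),\qquad \pi_g=\Pr(G=g\mid X),\qquad p_g=\Pr(Y=1\mid X,G=g),\qquad \delta_g=\pi_g(p_g-r).
$$

Thus $r$ is the most accurate blind score, and the vector $\pi$ is what the features reveal about race. The vector $\delta$, whose entries sum to zero, is the residual effect of race. All of these are determined by the table

$$\eta=\big(\Pr(G=g,Y=y\mid X)\big)_{g,y},$$

a random point in the probability simplex $\Delta\subset\mathbb R^{2k}$.

Calibration says that $\mathbb E[(Y-S)\mathbf 1\{G=g\}\mid S]=0$ for each $g$. A blind score is therefore calibrated exactly when

$$\mathbb E[(r-S)\pi+\delta\mid S]=0. \tag{1}$$

Summing the coordinates gives $\mathbb E[r\mid S]=S$.

### 2.2 Related work

Kleinberg et al. [14] and Chouldechova [5] showed that calibration conflicts with equal error rates. Optimization under calibration-type constraints has since been studied mostly with group membership available. Reich and Vijaykumar [22] construct calibrated scores that equalize error rates at a given cutoff. Baumann et al. [2] and Benger and Ligett [3] find optimal binary decisions with equal predictive values. Multicalibration [12] treats groups that can be identified from the features.

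Less is known about blind scores. Corbett-Davies et al. [7] document that omitting a protected attribute can cause miscalibration. Liu et al. [17] bound a score's miscalibration by the square root of its excess loss over the group-aware optimum, up to a constant. They do not study how to remove the miscalibration that remains.

The closest work we know is by Okati et al. [21]. They use dynamic programming to merge adjacent bins of a discrete score into a within-group calibrated score, when that is possible. We optimize over all uses of the features.

The same constraint appears in domain generalization. Wald et al. [26] show that calibration across environments is, up to relabeling, the constraint in invariant risk minimization [1], and they analyze linear Gaussian models. With environments as groups, Theorem 1 describes the solution over all measurable predictors of a binary outcome.

For parity constraints, optimal blind classifiers are known to act on inferred group membership [16, 20]. Hounzinhin et al. [13] find a price inversely proportional to an $R^2$ for removing the mean difference between two groups' predictions. That is a single linear constraint. Calibration imposes constraints at every score value, on level sets that the designer also chooses.

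The duality in Lemma 1 is that of moment persuasion, as in Dworczak and Kolotilin [10]. Obtaining a dual solution by compactness follows Dizdar and Kováč [8]. Deducing determinism from a convex potential goes back to Brenier [4], with related results in [15, 18]. In our problem the objective is $-\infty$ off a lower-dimensional surface, so the Lipschitz condition for dual attainment in [10] fails. We handle this with a Fritz John multiplier that is allowed to vanish.

## 3 Optimal risk scores

Following [6], let $c\in(0,1)$ be the cost of detention in units of crime prevented. Detaining defendants with $S\ge c$ has immediate utility

$$u_c(S)=\mathbb E[(Y-c)\mathbf 1\{S\ge c\}].$$

This equals $\mathbb E(S-c)_+$ when $S$ is calibrated, and also when $S=r$. A score typically serves many thresholds. Averaging over $c$ with a positive weight leads to an objective $\mathbb E\varphi(S)$ with $\varphi$ strictly convex. Among calibrated scores, taking $\varphi(v)=v^2$ minimizes squared error, and taking $\varphi(v)=v\log v+(1-v)\log(1-v)$ minimizes log loss.

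We assume that $\eta$ has a density with respect to Lebesgue measure on $\Delta$. This is the counterpart of the density assumption in [6], though ours need not be positive. We do not assume any slack in the constraints.

**Theorem 1.** *Suppose $\eta$ has a density and some blind calibrated score exists. Let $\varphi$ be continuous and strictly convex on $[0,1]$.*

1. *Up to null sets, exactly one blind calibrated score maximizes $\mathbb E\varphi(S)$. It is a deterministic score $s^*(X)$, and its distribution has no atoms.*

2. *There are a set $I\subset(0,1)$, functions $\lambda_1,\dots,\lambda_k:I\to\mathbb R$ and $\tau\in\{0,1\}$ such that, for almost every $x$,*
$$s^*(x)=\operatorname*{arg\,max}_{v\in I}\Big\{\tau\varphi(v)+\sum_g\pi_g(x)\,\lambda_g(v)\,\big(p_g(x)-v\big)\Big\}, \tag{2}$$
*and the maximizer is unique. We have $\tau=1$ unless $s^*$ is the only blind calibrated score. The functions $\lambda_g$ are not all equal unless $r$ is calibrated.*

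3. *For each $c\in(0,1)$, some blind calibrated score maximizes $u_c$. Up to null sets, all such scores induce the same decision $\mathbf 1\{S\ge c\}$, and this decision is deterministic.*

To interpret (2), compare two candidate scores. The choice between them depends on the sign of an expression $\sum_g\pi_g(x)(w_gp_g(x)-b_g)$, whose coefficients do not depend on $x$. Each group thus has its own linear standard for risk, and the standards are averaged according to the defendant's inferred race.

The idea of the proof is as follows. A score pools defendants, and it is calibrated when race and outcome are independent in each pool. Duality gives a convex function that is affine on every optimal pool. Almost every defendant's table $\eta$ determines a unique tangent plane to this function. That plane consists of $k$ lines, one per group, and optimality forces them to meet at the defendant's score. The plane therefore determines the score.

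We begin with two lemmas. For a distribution $a$ on groups and $v\in[0,1]$, let $z(a,v)\in\Delta$ be the table with entries $z_{g1}=a_gv$ and $z_{g0}=a_g(1-v)$. These tables form a compact set $M$. Define $V(z(a,v))=\varphi(v)$. In both lemmas $\varphi$ need only be continuous and convex.

**Lemma 1.** *In any population, let $\Phi$ be the supremum of $\mathbb E\varphi(S)$ over blind calibrated scores, with $\Phi=-\infty$ if there are none. If finite, the supremum is attained. Moreover,*

$$\Phi=\inf\{\mathbb EP(\eta): P\text{ continuous and convex on }\Delta,\ P\ge V\text{ on }M\}.$$

*Proof.* If $S$ is blind and calibrated, (1) shows that $Z=\mathbb E[\eta\mid S]$ has the form $z(a,S)$. Its law $\nu$ is supported on $M$. By Jensen's inequality,

$$\textstyle\int P\,d\nu\le \mathbb EP(\eta)\quad\text{for all continuous convex }P. \tag{3}$$

Conversely, suppose a law $\nu$ on $M$ satisfies (3). Strassen's theorem [25] gives a coupling of $Z\sim\nu$ and $\eta$ with $\mathbb E[\eta\mid Z]=Z$. Generate $Z$ from $\eta$ and $U$, and write $Z=z(a,S)$. Then $S$ satisfies (1).

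So $\Phi$ is the maximum of $\int V\,d\nu$ over the weakly compact set of laws on $M$ satisfying (3). Equivalently,

$$\Phi=\sup_\nu\inf_P\Big\{\int(V-P)\,d\nu+\mathbb EP(\eta)\Big\},$$

where $\nu$ ranges over all laws on $M$ and $P$ over all continuous convex functions. The expression is affine and continuous in each variable, both domains are convex, and the first is compact. The minimax theorem [24] gives $\Phi=\inf_P\{\max_M(V-P)+\mathbb EP(\eta)\}$. Absorb the maximum into $P$ as a constant. ∎

Now assume $\eta$ has a density. Let $\Omega$ be the interior of the convex hull of its support, taken within the affine hull of $\Delta$. Then $\eta\in\Omega$ almost surely, and so every conditional expectation of $\eta$ lies in $\Omega$ almost surely. Any convex set that contains $\eta$ almost surely contains $\Omega$.

We use three standard facts about convex functions on $\Omega$ [23, §§10, 25]. A locally bounded sequence has a locally uniformly convergent subsequence. A convex function is differentiable almost everywhere. It is differentiable exactly where it has a unique supporting affine function.

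**Lemma 2.** *Let $\eta_n\to\eta$ almost surely, with $\eta_n\in\Delta$. Let $P_n$ be continuous and convex, with $P_n\ge V$ on $M$ and $\mathbb EP_n(\eta_n)\le\Psi_n\to\Psi\in\mathbb R$. Then there are $\tau\in\{0,1\}$ and a convex function $Q$ on $\Omega$, bounded below, such that*

$$Q\ge\tau V\ \text{ on }M\cap\Omega,\qquad \mathbb EQ(\eta)\le\tau\Psi.$$

*If $\tau=0$, then $Q$ is negative somewhere.*

*Proof.* Let $L_n$ be an affine function supporting $P_n$ at $\mathbb E\eta$. Put $t_n=1+\max_\Delta|L_n|$ and $Q_n=P_n/t_n$. Then $Q_n\ge-1$, and $\mathbb EQ_n(\eta_n)$ is bounded above.

Any $z\in\Omega$ is interior to the convex hull of finitely many points of the support of $\eta$. Let $E_i$ be the event that $\eta$ lies in a small ball around the $i$th point. For small enough balls and all large $n$, the convex hull of the points $\mathbb E[\eta_n\mid E_i]$ contains a fixed neighborhood of $z$. Jensen's inequality gives

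$$Q_n\big(\mathbb E[\eta_n\mid E_i]\big)+1\le\frac{\mathbb EQ_n(\eta_n)+1}{\Pr(E_i)}.$$

Hence $(Q_n)$ is locally bounded on $\Omega$.

Pass to a subsequence along which $Q_n\to Q$ locally uniformly, $L_n/t_n\to L$, and $1/t_n\to\tau$. Then $Q\ge\tau V$ on $M\cap\Omega$, and Fatou's lemma gives $\mathbb EQ(\eta)\le\tau\Psi$. If $\tau>0$, divide by $\tau$.

If $\tau=0$, then $L$ is nonzero and supports $Q$ at an interior point, so $Q$ is not identically zero. Suppose $Q\ge0$. Then $Q(\eta)=0$ almost surely, and the convex set $\{Q=0\}$ contains $\Omega$, a contradiction. ∎

*Proof of Theorem 1.* At first let $\varphi$ be any continuous convex function. Optimal scores exist by Lemma 1. Apply Lemma 2 to a minimizing sequence from Lemma 1, with $\eta_n=\eta$ and $\Psi=\Phi$. Where $Q$ is differentiable at $z$, write $L_z$ for its tangent affine function.

*Step 1: each pool shares one tangent.* Let $S$ be any optimal score. If $\tau=0$, let $S$ be any blind calibrated score at all. With $Z=\mathbb E[\eta\mid S]$,

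$$\tau\Phi=\tau\,\mathbb EV(Z)\le\mathbb EQ(Z)\le\mathbb EQ(\eta)\le\tau\Phi.$$

Therefore $Q(Z)=\tau V(Z)$ and $\mathbb E[Q(\eta)\mid Z]=Q(Z)$ almost surely.

For almost every $z$, the law of $\eta$ given $Z=z$ has mean $z$ and is concentrated on points where $Q$ is differentiable. Let $L$ support $Q$ at $z$. The nonnegative function $Q-L$ has conditional mean zero, so $L=L_\eta$ conditionally almost surely. In particular, $L$ is unique. Thus, almost surely, $Q$ is differentiable at $Z$ and

$$L_Z=L_\eta. \tag{4}$$

*Step 2: the tangent determines the score.* Call $z=z(a,v)\in M\cap\Omega$ a *contact point* if $Q$ is differentiable at $z$ and $Q(z)=\tau\varphi(v)$. By Step 1, $Z$ is almost surely a contact point. At a contact point write

$$L_z(z(a',v'))=\sum_g a'_g\,\ell_g(v'),$$

where the $\ell_g$ are affine functions of one variable, determined by $L_z$.

The function $Q(z(a',v'))-\tau\varphi(v')$ has an interior local minimum, equal to zero, at $(a,v)$. Varying $a'$ shows that the numbers $\ell_g(v)$ are all equal. Hence

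$$\ell_g(v)=\tau\varphi(v)\quad\text{for every }g. \tag{5}$$

Varying $v'$ gives $t\sum_ga_g\ell_g'+o(t)\ge\tau\varphi(v+t)-\tau\varphi(v)$ for both signs of $t$. By convexity, $\tau\varphi$ is differentiable at $v$, with tangent line $\sum_ga_g\ell_g$.

Now suppose two contact points $z(a,v)$ and $z(a',v')$ have the same tangent $L$.

- If $\tau=1$, the line $\sum_ga_g\ell_g$ is tangent to $\varphi$ at $v$. By (5) at the second point, it also touches $\varphi$ at $v'$. So $\varphi'(v)=\varphi'(v')$.
- If $\tau=0$, then $L\neq0$, because $L\le Q$ and $Q$ is negative somewhere. Some $\ell_g$ is then a nonzero affine function vanishing at both $v$ and $v'$. So $v=v'$.

*Step 3: uniqueness and determinism.* Take two scores $S,S'$ as in Step 1, generated from the same $X$ with independent randomization. By (4), their contact points have the same tangent. If $\varphi$ is strictly convex, or if $\tau=0$, Step 2 gives $S=S'$ almost surely. Taking $S'$ to be a conditionally independent copy of $S$ shows that $S$ is a function of $X$. When $\tau=0$, this argument covers every blind calibrated score, so there is only one.

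For $\varphi(v)=(v-c)_+$, the derivative is $\mathbf 1\{v\ge c\}$ wherever it exists. The same argument then proves part 3. From now on $\varphi$ is strictly convex.

*Step 4: no atoms.* Suppose $\Pr(S=v)>0$. Given $S=v$, the table $\eta$ has a density and lies in the convex set $\{Q=L_z\}$, where $z=z(a,v)$ is its conditional mean. So $Q=L_z$ in a neighborhood of $z$, and

$$\sum_ga'_g\ell_g(v')\ge\tau\varphi(v')\quad\text{for all }(a',v')\text{ near }(a,v).$$

If $\tau=1$, taking $a'=a$ contradicts strict convexity. If $\tau=0$, then (5) forces $\sum_ga_g'\ell_g'=0$ for all $a'$ near $a$. This gives $L_z=0$, which Step 2 excluded. Part 1 follows.

*Step 5: the formula.* Write $Z=\zeta(S)$. Let $I$ be the set of $v$ for which $\zeta(v)$ is a contact point of the form $z(a,v)$. Let $\lambda_g(v)$ be the slope of $\ell_g$ at that point. By (5), the expression in (2) is $L_{\zeta(v)}(\eta(x))$. It is at most $Q(\eta(x))$, with equality at $v=s^*(x)$ by (4). Equality at any $v\in I$ forces $L_{\zeta(v)}=L_{\eta(x)}$, and hence $v=s^*(x)$ by Step 2.

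Finally, suppose the $\lambda_g$ coincide. The expression in (2) is then affine in $r(x)$. The values of $r$ for which a given $v$ is the unique maximizer form an interval, and these intervals are disjoint. Only countably many contain more than one point. Since $S$ has no atoms, $S$ almost surely determines $r$. Thus $r=\mathbb E[r\mid S]=S$ is calibrated. ∎

One might expect a continuum of exact constraints to be fragile. The next result shows that it is not, apart from the case of a single feasible score. In particular, when the feature distribution is known, a consistent estimate of $\eta$ yields a consistent estimate of $s^*$.

**Proposition 1.** *In the setting of Theorem 1, suppose $s^*$ is not the only blind calibrated score. Consider populations with the same law of $X$ and tables $\eta_n(X)$ such that $\mathbb E|\eta_n-\eta|\to0$. For all large $n$ they admit blind calibrated scores, and any optimal such scores satisfy $\mathbb E|S_n-s^*(X)|\to0$.*

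*Proof.* Let $\Phi_n$ be the optimal values. Suppose $\Phi_n<\Psi<\Phi$ along a subsequence, on which we may assume $\eta_n\to\eta$ almost surely. Lemmas 1 and 2 give $Q$ and $\tau$. If $\tau=1$, then $\Phi\le\mathbb EQ(\eta)\le\Psi$, which is false. If $\tau=0$, Steps 1–3 show that only one blind calibrated score exists, which is also false. Hence $\liminf\Phi_n\ge\Phi$, and the problems are eventually feasible.

Every weak limit of $(\eta,S_n)$ satisfies (1), as one sees by testing against continuous functions of the score. It also has value at least $\Phi$. It therefore describes an optimal score generated from $\eta$ and $U$. By Theorem 1, $s^*(X)=f(\eta)$ for some measurable $f$, and $(\eta,S_n)$ converges in law to $(\eta,f(\eta))$. Approximating $f$ in $L^1$ by continuous functions gives $\mathbb E|S_n-f(\eta)|\to0$. ∎

## 4 The cost of calibration

The COMPAS scores examined in [6] are close to calibrated by race. This suggests studying populations in which the residual effect of race is small. Fix the law of $X$ and the functions $r,\pi,\delta$. For $\varepsilon\in[0,1]$, define *population $\varepsilon$* by

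$$\Pr(G=g\mid X)=\pi_g,\qquad \Pr(G=g,Y=1\mid X)=r\pi_g+\varepsilon\delta_g.$$

Only the residual effect is scaled. The groups' base rates and risk distributions may remain far apart.

For a continuous weight $w>0$ on $[0,1]$, define the cost of calibration as

$$C_w(\varepsilon)=\min_S\ 2\int_0^1w(c)\,\big(u_c(r)-u_c(S)\big)\,dc.$$

The minimum is over blind calibrated scores in population $\varepsilon$. For $w=1$, this is the increase in mean squared error relative to $r$.

We can write $\delta=r(1-r)D$, where $D_g=\Pr(G=g\mid X,Y=1)-\Pr(G=g\mid X,Y=0)$ in the original population. The vector $D$ is bounded. Put

$$A(v)=\mathbb E[\pi\pi^\top\mid r=v],\qquad \bar\delta(v)=\mathbb E[\delta\mid r=v].$$

**Definition 2.** A population is *regular* if:

1. $r$ has density $v^{\alpha_1-1}(1-v)^{\alpha_0-1}f_0(v)$, where $\alpha_0,\alpha_1>0$ and $f_0$ is continuous and positive on $[0,1]$;
2. the law of $(\pi,D)$ given $r=v$ is weakly continuous in $v\in[0,1]$; and
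3. $A(v)$ is nonsingular for every $v\in[0,1]$.

For two groups, the last condition says that $\pi$ is not constant at any risk level. As an example, suppose $\eta$ has any Dirichlet distribution. Then $r$ is beta distributed, $\pi=ra+(1-r)b$ and $D=a-b$, where $a,b$ are Dirichlet vectors and $r,a,b$ are independent. Such populations are regular.

**Theorem 2.** *Suppose the population is regular, and let $\xi=\pi^\top A(r)^{-1}\bar\delta(r)$. For all sufficiently small $\varepsilon>0$, population $\varepsilon$ admits a blind calibrated score. For each continuous $w>0$, as $\varepsilon\to0$,*

$$C_w(\varepsilon)=\varepsilon^2\,\mathbb E[w(r)\,\xi^2]+o(\varepsilon^2).$$

*Scores attaining $C_w(\varepsilon)$ satisfy $(S-r)/\varepsilon\to\xi$ in $L^2$. This limit does not depend on $w$.*

The result is easiest to read for two groups. Code them as $G\in\{0,1\}$, write $\pi$ for $\pi_1$, and let $\bar\pi=\mathbb E[G\mid r]$. Define

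$$\operatorname{gap}=\Pr(Y=1\mid r,G=1)-\Pr(Y=1\mid r,G=0),\qquad R^2=\frac{\operatorname{Var}(\pi\mid r)}{\operatorname{Var}(G\mid r)}.$$

Both are functions of $r$, and $\operatorname{gap}=\varepsilon\bar\delta_1(r)/\operatorname{Var}(G\mid r)$. Recalibrating $r$ within each group and calibrating blindly compare as follows.

| Method | Score | Change in mean squared error |
|---|---|---|
| Recalibration by race (exact) | $r+\operatorname{gap}\cdot(G-\bar\pi)$ | $-\,\mathbb E[\operatorname{gap}^2\operatorname{Var}(G\mid r)]$ |
| Optimal blind calibration (leading order) | $r+\dfrac{\operatorname{gap}}{R^2}\,(\pi-\bar\pi)$ | $+\,\mathbb E[\operatorname{gap}^2\operatorname{Var}(G\mid r)/R^2]$ |

Substituting inferred race for actual race is not enough: the coefficient must be inflated by $1/R^2$. Where the features explain a tenth of the variance in race, blind calibration loses ten times what recalibration by race would gain.

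The lower bound in Theorem 2 is a projection argument. The upper bound takes more work, because $r+\varepsilon\xi$ is only approximately calibrated. We first add a little noise, so that each defendant has some chance of receiving every nearby score. We then move probability between pairs of nearby scores. Each move cancels the error at one score exactly and leaves the error at the other unchanged.

*Proof. Step 1: an expansion of the cost.* Take any blind calibrated scores $S=S_\varepsilon$ for which $\xi_\varepsilon=(S-r)/\varepsilon$ is bounded in $L^2$. Let $\varphi(v)=2\int w(c)(v-c)_+\,dc$. The cost of $S$ is $\mathbb E\varphi(r)-\mathbb E\varphi(S)$. Since $\mathbb E[r\mid S]=S$, Taylor's formula shows that this equals $\varepsilon^2\mathbb E[\tilde w\,\xi_\varepsilon^2]$, where

$$\tilde w=2\int_0^1(1-t)\,w(S+t(r-S))\,dt.$$

The variable $\tilde w$ lies between $\min w$ and $\max w$, and tends to $w(r)$ in probability.

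Test (1) against the continuous function $\beta(v)=w(v)A(v)^{-1}\bar\delta(v)$. This gives $\mathbb E[\xi_\varepsilon\,\beta(S)^\top\pi]=\mathbb E[\beta(S)^\top\delta]$. Since $\beta(S)\to\beta(r)$ in $L^2$,

$$\mathbb E[w(r)\,\xi_\varepsilon\xi]=\mathbb E[\beta(r)^\top\delta]+o(1)=\mathbb E[w(r)\,\xi^2]+o(1).$$

Expanding the square $(\xi_\varepsilon-\xi)^2$ now yields

$$\varepsilon^{-2}\operatorname{cost}(S)=\mathbb E[w(r)\,\xi^2]+\mathbb E[\tilde w\,(\xi_\varepsilon-\xi)^2]+o(1). \tag{6}$$

It suffices to construct, for each $\gamma>0$ and all small $\varepsilon$, a blind calibrated score with $\mathbb E(\xi_\varepsilon-\xi)^2\le\gamma+o(1)$. By (6), this gives the upper bound on $C_w$. Optimal scores then have $\xi_\varepsilon$ bounded in $L^2$, because $\tilde w\ge\min w>0$. Applying (6) to them gives the lower bound and the convergence.

*Step 2: an almost calibrated score.* We work in log odds. Let $\sigma(t)=1/(1+e^{-t})$ and $T=\sigma^{-1}(r)$. The density of $T$ is

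$$\rho(t)=\sigma(t)^{\alpha_1}(1-\sigma(t))^{\alpha_0}f_0(\sigma(t)).$$

Both $\log\rho$ and $\log\sigma'$ are uniformly continuous on $\mathbb R$. Put

$$\chi=\xi/\sigma'(T)=\pi^\top A(r)^{-1}\mathbb E[D\mid r].$$

This is a bounded continuous function of $(r,\pi)$, and $\mathbb E[\chi\pi\mid r]=\mathbb E[D\mid r]$.

Choose a continuous, compactly supported density $q$ with mean zero and variance at most $\gamma$. Require it to be positive on $[-\|\chi\|_\infty-2,\ \|\chi\|_\infty+2]$. Our first attempt draws the log odds $t$ of the score from the density

$$K(t\mid x)=\varepsilon^{-1}q\big((t-T(x))/\varepsilon-\chi(x)\big).$$

Define

$$H_t=\frac{(r-\sigma(t))\pi+\varepsilon\delta}{\varepsilon\,\sigma'(t)},\qquad e(t)=\frac{\mathbb E[K(t\mid X)H_t]}{\rho(t)}.$$

By (1), the score would be calibrated if $e$ vanished identically.

Write $T=t+\varepsilon\theta$. Only a bounded range of $\theta$ contributes to $e(t)$. On any such range, uniformly in $t$,

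$$H_t=\theta\pi+D+o(1),\qquad \rho(t+\varepsilon\theta)/\rho(t)=1+o(1). \tag{7}$$

By regularity, the function $(\theta,v)\mapsto\mathbb E[q(-\theta-\chi)(\theta\pi+D)\mid r=v]$ is continuous, and hence uniformly continuous for bounded $\theta$ and $v\in[0,1]$. So, uniformly in $t\in\mathbb R$,

$$e(t)=\mathbb E\Big[\int q(-\theta-\chi)(\theta\pi+D)\,d\theta\ \Big|\ T=t\Big]+o(1)=\mathbb E[D-\chi\pi\mid T=t]+o(1)=o(1).$$

*Step 3: exact repair.* Stack $H_t$ and $H_{t-\varepsilon}$ into a vector $W_t\in\mathbb R^{2k}$, and let

$$\Gamma(t)=\frac{\mathbb E[\mathbf 1\{|T-t|\le\varepsilon\}\,W_tW_t^\top]}{\varepsilon\rho(t)}.$$

On this window, (7) gives $W_t=(\theta\pi+D,\ (\theta+1)\pi+D)+o(1)$. Evaluate the quadratic form of $\Gamma(t)$ at a unit vector $(a,b)$ and integrate over $\theta\in[-1,1]$. Up to a uniform $o(1)$, the result is

$$\tfrac23\,\mathbb E\big[((a+b)^\top\pi)^2\mid T=t\big]+2\,\mathbb E\big[(b^\top\pi+(a+b)^\top D)^2\mid T=t\big].$$

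Since $A$ is nonsingular, this could vanish only if $a+b=0$ and then $b=0$. It is therefore positive, including at the limiting values $r=0$ and $r=1$. By continuity and compactness, $\Gamma(t)^{-1}$ is bounded uniformly in $t$ for small $\varepsilon$.

Define

$$j_t(x)=-\varepsilon^{-1}\,\mathbf 1\{|T(x)-t|\le\varepsilon\}\ W_t(x)^\top\Gamma(t)^{-1}\binom{e(t)}{0}.$$

Then $\sup_{t,x}\varepsilon|j_t(x)|\to0$, and

$$\mathbb E[j_tH_t]=-\rho(t)e(t),\qquad \mathbb E[j_tH_{t-\varepsilon}]=0. \tag{8}$$

Set $\tilde K(t\mid x)=K(t\mid x)+j_t(x)-j_{t+\varepsilon}(x)$. The two corrections have the same integral over $t$, so $\tilde K(\cdot\mid x)$ integrates to one. They vanish unless $|T-t|\le2\varepsilon$, where $\varepsilon K$ is bounded below by a positive constant. Thus $\tilde K\ge0$ for small $\varepsilon$. By (8),

$$\mathbb E[\tilde K(t\mid X)H_t]=\rho(t)e(t)-\rho(t)e(t)-0=0\quad\text{for every }t.$$

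Drawing $t$ from $\tilde K(\cdot\mid X)$ and reporting $S=\sigma(t)$ therefore gives an exactly calibrated blind score.

Finally, $(t-T)/\varepsilon$ is uniformly bounded. Given $X$, its law is within $o(1)$ in total variation of the law of $\chi+N$, where $N\sim q$. Since $\xi_\varepsilon=\sigma'(T)(t-T)/\varepsilon+O(\varepsilon)$ and $\sigma'\le1$, we obtain $\mathbb E(\xi_\varepsilon-\xi)^2\le\gamma+o(1)$. ∎

## 5 The cost of removing proxies

Theorem 2 requires the features to carry information about race beyond what $r$ carries. Designers often try to remove such information. For two groups, we can describe the consequences without any regularity assumptions. Again take $G\in\{0,1\}$, and write $\pi,\delta$ for $\pi_1,\delta_1$.

**Proposition 2.** *Suppose there are two groups.*

1. *If $\operatorname{Cov}(G,Y)>0$, a blind calibrated score exists if and only if some real variable $B=b(X,U)$ satisfies $\operatorname{Cov}(G,Y\mid B)\le0$ almost surely.*

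2. *Every blind calibrated score satisfies $\operatorname{Var}(\pi)\,\mathbb E(S-r)^2\ge(\mathbb E\delta)^2$.*

3. *Suppose $\pi=\psi(r)$. If $\psi$ is $L$-Lipschitz, every blind calibrated score satisfies $L\,\mathbb E(S-r)^2\ge|\mathbb E\delta|$. If $\psi$ is nondecreasing and $\mathbb E\delta>0$, no blind calibrated score exists.*

*Proof.* For part 1, a calibrated score can itself serve as $B$. Conversely, let $Z_b=\mathbb E[\eta\mid B=b]$ and $m=\mathbb E\eta$. The covariance of a $2\times2$ probability table is its determinant, so $\det Z_b\le0<\det m$. Let $t(b)$ be the least $t\ge0$ with $\det(Z_b+tm)=0$. This function is bounded and measurable. Put $\bar t=\mathbb E\,t(B)$.

With probability $1/(1+\bar t)$, set $B'=B$. Otherwise draw $B'$ independently from the law $t(b)\Pr(B\in db)/\bar t$. Then $\mathbb E[\eta\mid B'=b]$ is proportional to $Z_b+t(b)m$. So $G$ and $Y$ are independent given $B'$, and $\Pr(Y=1\mid B')$ is a blind calibrated score.

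For parts 2 and 3, equation (1) and $\mathbb E[r\mid S]=S$ give

$$\mathbb E\delta=\operatorname{Cov}(\pi,S-r)=-\mathbb E\operatorname{Cov}(\pi,r\mid S).$$

Part 2 follows from the Cauchy–Schwarz inequality. If $\psi$ is $L$-Lipschitz, then $|\operatorname{Cov}(\psi(r),r\mid S)|\le L\operatorname{Var}(r\mid S)$. If $\psi$ is nondecreasing, this covariance is nonnegative. Part 3 follows. ∎

Part 1 says that blind calibration is possible exactly when the features can produce a weak form of Simpson's paradox. For finite feature spaces, existence is also equivalent to the vanishing of the intrinsic information of Maurer and Wolf [19]. Related sign arguments appear in Gisin and Wolf [11], and we claim no priority for this part.

Part 3 shows what happens when the features reveal nothing about race beyond $r$. If $\psi$ is Lipschitz and $\mathbb E\delta\ne0$, the cost is at least of order $\varepsilon$ rather than $\varepsilon^2$. If the group whose share rises with $r$ is also the group whose risk $r$ understates on average, blind calibration is impossible for every $\varepsilon>0$.

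Part 1 also shows that Theorem 1 needs some assumption on $\eta$. Take a binary feature that exhibits a strict Simpson reversal. A blind calibrated score exists. But a deterministic score either is constant or reveals the feature, and neither kind is calibrated.

## 6 Detecting discrimination by proxy

Corbett-Davies et al. showed that a calibrated score can conceal discrimination. Their construction discards information about one group only, so it needs to know each defendant's race. One might hope that auditing for blindness as well would close the loophole. It does not.

**Theorem 3.** *Suppose the population is regular, and fix $c\in(0,1)$. There is an $\varepsilon_0>0$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$, and let $d:\mathbb R^p\to\{0,1\}$ be any measurable rule with*

$$\Pr\big(d(X)\ne\mathbf 1\{r\ge c\}\big)\le\varepsilon_0.$$

*Then population $\varepsilon$ admits a deterministic, finite-valued, blind calibrated score $s(X)$ such that $d(X)=\mathbf 1\{s(X)\ge c\}$ almost surely.*

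We divide defendants into narrow risk bands and split each band into two calibrated pools. Each split solves a nonsingular linear system, so it survives small changes in the band's membership.

*Proof.* Divide each of $[0,c)$ and $[c,1]$ into $n$ equal intervals. Consider one interval $J$, of length $h$. Let $B=\{r\in J\}$, $v=\mathbb E[r\mid B]$ and $\theta=(r-v)/h$.

After $J$ is rescaled to $[0,1]$, the conditional density of $r$ is within constant factors of $1$, $u^{\alpha_1-1}$ or $(1-u)^{\alpha_0-1}$. The constants do not depend on $n$ or $J$. Hence $\operatorname{Var}(\theta\mid B)\ge\kappa_1$ for some fixed $\kappa_1>0$. On a unit interval, a variance is at most the distance from the mean to either endpoint. So $v$ is at least $\kappa_1h$ from both ends of $J$.

Regularity also gives $A\succeq\kappa_0\,\mathrm{Id}$ for some $\kappa_0>0$. Therefore

$$\mathbb E\big[(y_1^\top\pi+\theta\,y_2^\top\pi)^2\mid B\big]\ge\kappa_0\big(|y_1|^2+\kappa_1|y_2|^2\big). \tag{9}$$

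Moreover, $\mathbb E[\theta\pi\mid B]\to0$ uniformly over intervals as $n\to\infty$. This holds because $\mathbb E[\theta\mid B]=0$ and $\mathbb E[\pi\mid r]$ is uniformly continuous in $r$.

Now move every $x$ with $d(x)\neq\mathbf 1\{r(x)\ge c\}$ into one fixed band on the side of $c$ that $d$ prescribes. Write $B'$ for the modified version of $B$, and put $F=((r-v)\pi+\varepsilon\delta)/h$.

Fix $b\in(0,\kappa_1)$. Give $x\in B'$ the score $v+bh$ with probability $(1+f(x))/2$, and the score $v-bh$ otherwise. Both values are interior to $J$, so thresholding at $c$ reproduces $d$. By (1), the two values are calibrated when

$$\mathbb E[\mathbf 1_{B'}(1+f)(F-b\pi)]=0,\qquad \mathbb E[\mathbf 1_{B'}(1-f)(F+b\pi)]=0.$$

Adding and subtracting turns these conditions into

$$\mathbb E[\mathbf 1_{B'}f\pi]=b^{-1}\,\mathbb E[\mathbf 1_{B'}F],\qquad \mathbb E[\mathbf 1_{B'}fF]=b\,\mathbb E[\mathbf 1_{B'}\pi]. \tag{10}$$

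We seek a solution of the form $f=\mathbf 1_{B\cap B'}\,(y_1^\top\pi+y_2^\top F)$ with $|f|\le1$.

First take $\varepsilon=0$ and $B'=B$, so that $F=\theta\pi$. By (9), the linear system (10) for $(y_1,y_2)$ is nonsingular, and its solution satisfies

$$|f|\le C\big(b+|\mathbb E[\theta\pi\mid B]|/b\big),$$

with $C$ independent of $b$, $n$ and $J$. Choose $b$ small, and then $n$ large, so that this bound is at most $1/2$ in every band.

With $b$ and $n$ fixed, there are finitely many systems. Passing to the given $\varepsilon$ and $d$ changes their matrices and right-hand sides by $O(\varepsilon_0)$. It also changes $F$ uniformly by $O(\varepsilon_0)$. For small enough $\varepsilon_0$, every system remains solvable with $|f|\le1$.

It remains to remove the randomization. The law of $X$ has no atoms, because $r$ has a density. For an atomless measure, Lyapunov's theorem replaces a $[0,1]$-valued weight by an indicator while preserving finitely many integrals [9]. Apply it in each $B'$ to the weight $(1+f)/2$ and the integrals of $\pi$ and $F$. ∎

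Taking $d=\mathbf 1\{r\ge c\}$ shows that, for small $\varepsilon$, blind calibration costs nothing at one prespecified threshold. The cost in Theorem 2 arises because a single score must serve a range of thresholds.

The same freedom permits redlining. Take $\varepsilon=0$, so that $r$ is the true risk even given race. A designer can choose any set of defendants of probability at most $\varepsilon_0$ and reverse their decisions. The set might consist of low-risk residents of one predominantly black neighborhood. The resulting tool uses no race variable, applies one threshold to everyone, and is exactly calibrated in every group.

## 7 Discussion

Calibration is often treated as the fairness criterion that comes for free. That view is correct when group membership is available to the score. When it is withheld, calibration behaves much like the parity criteria studied in [6]. Under our density assumption, a feasible problem has a unique deterministic optimum. Whenever the constraint binds, that optimum treats groups differently and gives up accuracy.

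This leaves policymakers with three options when the residual effect of race is small but systematic. They can use race explicitly, which restores calibration and improves accuracy. They can keep the most accurate blind score and accept its miscalibration. Or they can demand both blindness and calibration, in which case the best response is to amplify proxies for race, to the extent the features supply them. Our results quantify this choice but do not settle its legal or moral merits.

The analysis has limits. Theorem 1 does not cover finite feature spaces, or models that confine $\eta$ to a lower-dimensional surface. Theorem 2 is asymptotic, and we have not tested its accuracy on data. Theorem 3 gives no numerical value for the fraction of decisions that can be manipulated. We have also assumed that the recorded outcome is the one that matters. Calibration to biased arrest records would inherit their bias.

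Finally, Theorem 3 bears on how tools are audited. An auditor who verifies the list of inputs, the calibration plot and the threshold has still not verified that defendants of equal risk are treated alike. That requires examining how the score uses its features.
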